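\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}

\newcommand{\lam}{\lambda}
\newcommand{\s}{\sigma}
\newcommand{\qa}{\tilde{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wedgeTrack}{\textsc{WedgeTrack}}

\title{Sharp Bounds for Trackability with Imprecise Localization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A deterministic tracker follows a unit-speed target in the plane without
obstacles. Its sensor may misplace the target by up to $1/\lam$ times the
distance between them, where $\lam>1$. Klein and Suri showed that at equal
speeds the distance grows at the worst-case rate $\Theta(\lam^{-2})$. We prove
that the optimal rate, for a tracker that knows $\lam$, is
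$1/(6\lam^2)+O(\lam^{-4})$. This is asymptotically one third of the rate of
their greedy strategy, and the constant $1/6$ is also attained without knowing
$\lam$. For every $\lam>1$, we show that the least speed at which the tracker
can keep the distance bounded is exactly $\lam\arcsin(1/\lam)$. In Rote's planar
model, with equal speeds and error at most $1$, we determine the optimal
distance at time $t$ up to an additive constant: from a fixed starting position
it is $(t/2)^{1/3}+O(1)$. Finally, under relative error, the greedy rate becomes
optimal as the dimension tends to infinity.
\end{abstract}

\section{Introduction}

A pursuer who sees an equally fast evader never needs to lose ground, since it
can run straight at the evader. This fails once the evader's position is known
only approximately. The evader can then choose between two slightly diverging
paths that produce the same sensor readings, and the pursuer falls behind on at
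least one of them. Rote~\cite{Rote} studied this effect when the sensing error
is bounded by a constant, and showed that the distance grows as
$\Theta(t^{1/3})$. A discrete version of his game, between a hunter and an
invisible rabbit, was Problem~3 of the 2017 International Mathematical Olympiad.
Vander Hook and Isler~\cite{VHI} showed that the distance can be made to grow
linearly when the pursuer measures only a noisy bearing.

The work closest to ours is that of Klein and Suri~\cite{KS}, where the error is
at most $1/\lam$ times the current distance. (They also point to earlier work of
Kuntsevich et al.\ on capture times under this error model.) Their greedy
tracker always heads for the reported position. At speed $\s$ it loses ground at
rate at most $1-\s\sqrt{1-\lam^{-2}}$, which is about $0.5/\lam^2$ for $\s=1$.
Their strategy for the target gains ground at a rate of about
$0.107/\lam^2$.\footnote{Lemma~2 of~\cite{KS} gives the rate
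$\frac12(\sqrt{1+\alpha^2/(2\lam^2)}-1)\sim\alpha^2/(8\lam^2)$ with
$\alpha=0.927$. The leading term is printed as $\alpha^2/(4\lam^2)$ in the proof
of Theorem~2 there. This slip does not affect their $\Omega(\lam^{-2})$ bound.}
They also determine the extra speed needed for bounded distance, up to a
constant factor and for $\lam\ge2$. We know of no later work that closes these
gaps, or that finds the leading constant in Rote's model.

\paragraph{Motivation and the Problem Statement.}
The greedy tracker forgets every report but the current one. The bounds above
leave open whether remembering the past helps, and how fast a tracker really has
to be. We answer both questions in the plane.

We use the model of~\cite{KS}, without obstacles. The target's path $Q(t)$ is
$1$-Lipschitz and the tracker's path $P(t)$ is $\s$-Lipschitz. We write
$D(t)=|P(t)-Q(t)|$ and assume $D(0)>0$. The tracker receives reports $\qa(t)$,
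not necessarily continuous in $t$, which satisfy
\begin{equation}\label{eq:error}
 |Q(t)-\qa(t)|\le D(t)/\lam .
\end{equation}
A \emph{strategy} of the tracker determines its path on $[0,t]$ from the reports
before time $t$. As in~\cite{KS}, strategies are deterministic. A \emph{legal
play} against a strategy is a target path and a report function that
satisfy~(\ref{eq:error}) at all times. The tracker is not told $Q(0)$ unless we
say so. Throughout, $\lam>1$ and
\[
 \gamma=\arcsin\frac1\lam,\qquad s(\beta)=\frac{\beta}{\sin\beta},\qquad
 \s^*=s(\gamma)=\lam\arcsin\frac1\lam=1+\frac1{6\lam^2}+O(\lam^{-4}).
\]
On $(0,\pi/2)$ the function $s$ is increasing, and
$1+\beta^2/6\le s(\beta)\le\min\{1+\beta^2,\pi/2\}$.

\paragraph{Our Results.}
Let $\rho(\lam)$ be the infimum, over unit-speed strategies in the plane that
may depend on $\lam$, of the worst-case value of $\limsup_{t\to\infty}D(t)/t$.
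Theorems~\ref{thm:upper} and~\ref{thm:lower} give
\begin{equation}\label{eq:main}
 \sqrt{1-\lam^{-2}}\,(\s^*-1)\ \le\ \rho(\lam)\ \le\ \s^*-1,
 \qquad\text{so}\qquad
 \rho(\lam)=\frac1{6\lam^2}+O(\lam^{-4}).
\end{equation}
Thus neither strategy of~\cite{KS} achieves the optimal constant. The tracker
in~\cite{KS} is not told $\lam$, and Theorem~\ref{thm:unknown} attains the
constant $1/6$ under that restriction too.

The question of speed has an exact answer. For every $\lam>1$, a tracker in the
plane can keep the distance bounded if and only if $\s\ge\s^*$
(Theorem~\ref{thm:speed}). In particular, speed $\pi/2$ suffices for every known
$\lam>1$, whereas the speed needed by the greedy tracker tends to infinity as
$\lam\to1$.

For equal speeds and absolute error $1$ in the plane, the same method shows that
the optimal distance is $(D(0)^3+t/2)^{1/3}+O(1)$ (Theorem~\ref{thm:absolute}).
Finally, the gain over the greedy tracker cannot be made independent of the
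dimension: under relative error, the target can approach the greedy rate when
the dimension is large enough (Theorem~\ref{thm:dimension}).

Both of our planar strategies use one potential, an average of the support
function of the possible target positions over an arc of directions. Keeping the
set of positions consistent with bounded errors is the classical method of
set-membership estimation~\cite{Schweppe}. Averages of support functions over
all directions underlie the Steiner point algorithms for chasing convex
bodies~\cite{BKLLS,Sellke}. Our target replaces the two indistinguishable paths
of~\cite{KS} by a continuum of paths, of which it may discard only a part at
each step.

\paragraph{Organization.}
Section~\ref{sec:plane} gives the strategies of the two players in the plane,
and Section~\ref{sec:speed} deduces the exact speed threshold.
Section~\ref{sec:absolute} treats absolute error, and
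Section~\ref{sec:dimension} treats higher dimensions.
Section~\ref{sec:conclusion} lists what remains open.

\section{Tracking in the Unobstructed Plane}\label{sec:plane}

We allow any tracker speed up to $\s^*$, since the proofs are the same. Identify
the plane with $\mathbb C$, write $\ip xy=\operatorname{Re}(x\bar y)$, and let
$B_h$ be the closed disk of radius $h$ about the origin. Two elementary facts
are used repeatedly. First, for $0<\beta<\pi/2$,
\begin{equation}\label{eq:arc}
 \frac1{2\sin\beta}\int_{\psi-\beta}^{\psi+\beta}e^{i\phi}\,d\phi=e^{i\psi},
 \qquad
 \frac1{2\sin\beta}\int_{\psi-\beta}^{\psi+\beta}d\phi=s(\beta).
\end{equation}
Second, if $0<\varepsilon<1$ and $z-p=(1-\varepsilon^2)(c-p)$, then expanding
squares gives
\begin{equation}\label{eq:disk}
 |q-z|\le\varepsilon|q-p|\quad\Longleftrightarrow\quad|q-c|\le\varepsilon|c-p|.
\end{equation}
Hence the positions consistent with a single report form a disk, with center
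$c=P+(\qa-P)/(1-\lam^{-2})$ and radius $|c-P|/\lam$. We call it the
\emph{report disk}.

\subsection{Tracker's Strategy and the Upper Bound}

For a nonempty compact convex set $K$, a point $p$ and an angle
$0<\beta<\pi/2$, define
\[
 H(\phi)=\max_{q\in K}\ip{q-p}{e^{i\phi}},\qquad
 W(\psi)=\frac1{2\sin\beta}\int_{\psi-\beta}^{\psi+\beta}H(\phi)\,d\phi,\qquad
 F_\beta(K,p)=\max_\psi W(\psi).
\]
The tracker uses $F_\beta$ as its measure of the distance to the set of possible
target positions.

\begin{lemma}\label{lem:basic}
The potential has the following properties.
\begin{enumerate}
\item[(a)] $F_\beta(K,p)$ is monotone in $K$, and $F_\beta(\{q\},p)=|q-p|$. In
particular, $|q-p|\le F_\beta(K,p)$ for all $q\in K$.
\item[(b)] $F_\beta(K+B_h,p)=F_\beta(K,p)+s(\beta)h$.
\item[(c)] $F_\beta(K,p)$ is nondecreasing in $\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (a) and (b) follow from~(\ref{eq:arc}), since adding $B_h$ to $K$ adds $h$
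to $H$. For (c), fix $\psi$ and let $g(x)=\max_{q\in K}\ip{q-p}{(1+ix)e^{i\psi}}$.
Then
\[
 W(\psi)=\int_0^\beta\frac{g(\tan u)+g(-\tan u)}2\cdot\frac{\cos u}{\sin\beta}\,du .
\]
Since $g$ is convex, the first factor is nondecreasing in $u$. So $W(\psi)$ is
the average over $[0,\beta]$, with weight $\cos u$, of a nondecreasing function.
Such an average is nondecreasing in $\beta$.
\end{proof}

By (b), the passage of time raises the potential at rate $s(\beta)$. The tracker
can lower it at full speed provided that $W$ has no competing maxima. The next
lemma rules these out.

\begin{lemma}\label{lem:wedge}
Suppose that $p\notin K$ and that $K$ subtends an angle less than $2\beta$ at
$p$. Then there is exactly one direction $\psi$ such that the ray from $p$ in
direction $\psi$ meets $K$ and $H(\psi+\beta)=H(\psi-\beta)$. This direction
maximizes $W$.
\end{lemma}

\begin{proof}
Take $p=0$. The arguments of the points of $K$ fill an interval
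$[\theta_1,\theta_2]$ with $\theta_2-\theta_1<2\beta$. Let $\psi$ maximize $W$.
Then $W'(\psi)=0$, which says that $H(\psi+\beta)=H(\psi-\beta)$.

Suppose that the ray in direction $\psi$ misses $K$. Then $0$ is outside the
convex hull of $K\cup\{-e^{i\psi}\}$, so some line through $0$ strictly
separates $e^{i\psi}$ from $K$. Let $M$ be the reflection in this line, and let
$A$ be the arc of unit vectors within angle $\beta$ of $e^{i\psi}$. The set
$A\setminus MA$ has positive length. Each vector $e$ in it is closer to
$e^{i\psi}$ than to $Me^{i\psi}$, so it lies strictly on the side opposite to
$K$. Hence $\ip q{Me}>\ip qe$ for all $q\in K$. As $M$ maps $A\setminus MA$ onto
$MA\setminus A$, the integral of $H$ over $MA$ exceeds its integral over $A$.
This contradicts maximality, so the ray meets $K$.

It remains to show that $H(\psi+\beta)=H(\psi-\beta)$ has at most one solution
in $[\theta_1,\theta_2]$. The function $H$ is positive and Lipschitz on
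$[\theta_1-\beta,\theta_2+\beta]$. For $\phi$ in this interval, let
$re^{i\theta(\phi)}\in K$ attain $H(\phi)$, with
$\theta(\phi)\in[\theta_1,\theta_2]$. We have $\cos(\theta(\phi)-\phi)>0$ and
$|\theta(\phi)-\phi|<3\pi/2$, so $|\theta(\phi)-\phi|<\pi/2$. The function
$u\mapsto r\cos(\theta(\phi)-u)$ touches $H$ from below at $\phi$. Therefore
$(\log H)'(\phi)=\tan(\theta(\phi)-\phi)$ wherever $H$ is differentiable. For
almost every $\psi\in[\theta_1,\theta_2]$ we get
\[
 \frac{d}{d\psi}\log\frac{H(\psi+\beta)}{H(\psi-\beta)}
 =\tan\bigl(\theta(\psi+\beta)-\psi-\beta\bigr)
 -\tan\bigl(\theta(\psi-\beta)-\psi+\beta\bigr)<0,
\]
because $\theta(\psi+\beta)-\theta(\psi-\beta)<2\beta$. The ratio is thus
strictly decreasing, and it equals $1$ at most once.
\end{proof}

We call this $\psi$ the \emph{wedge direction}. The supporting lines of $K$ with
outer normals $e^{i(\psi\pm\beta)}$ bound a wedge whose bisector passes through
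$p$, and $\psi$ points to its apex.

\begin{lemma}\label{lem:move}
Let $p'$ be reached from $p$ by moving in the wedge direction. Suppose that
every point of the segment $pp'$ lies outside $K$ and sees $K$ under an angle
less than $2\beta$. Then $F_\beta(K,p')=F_\beta(K,p)-|p'-p|$.
\end{lemma}

\begin{proof}
Let $\psi$ be the wedge direction at $p$. The move lowers both $H(\psi+\beta)$
and $H(\psi-\beta)$ by $|p'-p|\cos\beta$, and the ray from $p'$ in direction
$\psi$ still meets $K$. By Lemma~\ref{lem:wedge}, $\psi$ is also the maximizer
at $p'$. By~(\ref{eq:arc}), the move lowers $W(\psi)$ by $|p'-p|$.
\end{proof}

\begin{algorithm}[\wedgeTrack]
The tracker keeps a compact convex set $K$ and a budget $R>0$, and works in
phases. Each phase has an angle $\beta\in(\gamma,\pi/2)$ and a duration
$h\le R(\sin\beta-1/\lam)/10$.
\begin{enumerate}
\item At the start of the phase, intersect $K$ with the current report disk. Let
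$c$ be the center of that disk and let $\ell=|c-P|$.
\item If $\ell\le R/4$, wait for time $h$. Otherwise, compute the wedge
direction and move straight in that direction at speed $\s$ for time $h$.
\item Replace $K$ by $K+B_h$ and $R$ by $R+(s(\beta)-\s)h$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:phase}
Let $\s\le s(\beta)$. Suppose that a phase starts at time $t$, and that after
Step~1 the set $K$ is nonempty and $F_\beta(K,P(t))\le R$. Then for
$0\le u\le h$,
\[
 F_\beta(K+B_u,P(t+u))\le R+(s(\beta)-\s)u .
\]
\end{lemma}

\begin{proof}
We have $K\subseteq c+B_{\ell/\lam}$. If the tracker waits, then
Lemma~\ref{lem:basic} bounds the left side by
\[
 \ell+s(\beta)\Bigl(\frac\ell\lam+h\Bigr)
 \le\frac R4+\frac\pi2\Bigl(\frac R4+\frac R{10}\Bigr)<R .
\]
If it moves, then $R<4\ell$ and $\s\le\pi/2$ give
$\s h<\ell(\sin\beta-1/\lam)$. Every point $p'$ of the move therefore satisfies
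$|c-p'|\sin\beta\ge\ell\sin\beta-\s h>\ell/\lam$. So $p'$ is outside the disk
and sees it under an angle less than $2\beta$. Now apply Lemma~\ref{lem:move}
and Lemma~\ref{lem:basic}(b).
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\lam>1$ and $0<\s\le\s^*$. In the plane, a tracker of speed $\s$ that knows
$\lam$ can guarantee
\[
 D(t)\le\frac{\lam+2}{\lam-1}\,D(0)+(\s^*-\s)\,t\qquad\text{for all }t\ge0 .
\]
If it also knows $Q(0)$, then for any $\eta>0$ it can guarantee
$D(t)\le D(0)+\eta+(\s^*-\s)t$.
\end{theorem}

\begin{proof}
Suppose first that $Q(0)$ is known. Run {\wedgeTrack} from $K=\{Q(0)\}$ with
initial budget $R_0=D(0)$. Choose angles $\pi/2>\beta_0>\beta_1>\dots>\gamma$
with $\sum_j(s(\beta_j)-\s^*)\le\eta$. Divide the time interval $[j,j+1]$ into
finitely many phases with angle $\beta_j$ and duration at most
$R_0(\sin\beta_j-1/\lam)/10$. This is allowed because the budget never
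decreases.

The target lies in $K$ at the start of each phase, and in $K+B_u$ a time $u$
later. By Lemma~\ref{lem:basic}, neither Step~1 nor a decrease of the angle
raises the potential. Induction with Lemma~\ref{lem:phase}, followed by
Lemma~\ref{lem:basic}(a), gives $D(t)\le R_0+\eta+(\s^*-\s)t$.

If $Q(0)$ is unknown, start with $K$ equal to the first report disk. Its center
is at a distance $\ell$ from the tracker with $0<\ell\le\lam D(0)/(\lam-1)$. By
Lemma~\ref{lem:basic}, its potential is at most $R_0=\ell+\pi\ell/(2\lam)$.
Taking $\eta=(2-\pi/2)\ell/\lam$ gives $R_0+\eta\le(\lam+2)D(0)/(\lam-1)$.
\end{proof}

\subsection{Target's Strategy and the Lower Bound}

We construct a family of target paths that all share one report function. A
deterministic tracker moves in the same way against each of them, so the true
path can be selected afterwards.

The current positions of these paths form a curve. A \emph{front} with heading
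$\psi\in\mathbb R$ and half-width $\beta\in(0,\pi/2)$ is a continuous, piecewise
smooth map $x:[\psi-\beta,\psi+\beta]\to\mathbb C$ with
\[
 x'(\phi)=i\,a(\phi)e^{i\phi}
\]
for some step function $a\ge0$. Its length is $\int a$. Relative to a tracker
position $p$, let $G(\phi)=\ip{x(\phi)-p}{e^{i\phi}}$, and define the
\emph{score} of the front to be
$W=\frac1{2\sin\beta}\int_{\psi-\beta}^{\psi+\beta}G$. The derivative
$G'(\phi)=\ip{x(\phi)-p}{ie^{i\phi}}$ is continuous, and
\begin{equation}\label{eq:G}
 x(\phi)-p=\bigl(G(\phi)+iG'(\phi)\bigr)e^{i\phi},\qquad G+G''=a,
\end{equation}
the latter away from the jumps of $a$. The target restores the following
condition at the start of every phase.

\paragraph{Balance Invariant.}
The front is \emph{balanced}, meaning that $G(\psi+\beta)=G(\psi-\beta)$ and
$G'(\psi+\beta)\le G'(\psi-\beta)$.

\medskip
The next two lemmas show that restoring balance costs nothing, and that a single
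report is valid for all points of a balanced front.

\begin{lemma}\label{lem:rebalance}
Let $x$ be a front with domain $I$, and let $\pi_I:\mathbb R\to I$ be the
nearest-point map. For every $p$ there is an interval $I'$, of the same length
as $I$, such that $x\circ\pi_I$ restricted to $I'$ is a balanced front whose
score is at least that of $x$.
\end{lemma}

\begin{proof}
The restriction of $x\circ\pi_I$ to any interval $[\psi-\beta,\psi+\beta]$ is a
front, with $a=0$ outside $I$. Its score is a $C^2$ function of
$\psi\in\mathbb R$. This function is periodic on each of the two half-lines
where the interval misses $I$, so it attains a maximum. At a maximum the first
derivative vanishes and the second is nonpositive. These are the two conditions
of balance.
\end{proof}

\begin{lemma}\label{lem:balanced}
Let $x$ be a front of half-width $\beta$ that is balanced relative to $p$, with
score $W$.
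\begin{enumerate}
\item[(a)] The length of $x$ is at most $2W\sin\beta$.
\item[(b)] $W\cos\beta\le|x(\phi)-p|\le W$ for every $\phi$.
\item[(c)] There is a point $z$ with $|x(\phi)-z|\le|x(\phi)-p|\sin\beta$ for
every $\phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $p=0$ and $\psi=0$, and let $m=G'(-\beta)-G'(\beta)\ge0$. Integrating
$G+G''=a$ gives
\begin{equation}\label{eq:mass}
 2W\sin\beta=m+\int_{-\beta}^{\beta}a,
\end{equation}
which proves (a). Now fix $\phi$ and put
\[
 U=\int_{-\beta}^{\phi}a(u)e^{iu}\,du,\qquad V=\int_\phi^\beta a(v)e^{iv}\,dv .
\]
By~(\ref{eq:G}) and balance, $e^{i\beta}x(-\beta)-e^{-i\beta}x(\beta)=im$.
Substituting $x(-\beta)=x(\phi)-iU$ and $x(\beta)=x(\phi)+iV$ yields
\begin{equation}\label{eq:rep}
 2\sin\beta\cdot x(\phi)=m+e^{i\beta}U+e^{-i\beta}V .
\end{equation}
The right side is a nonnegative combination of unit vectors whose total weight
is~(\ref{eq:mass}). Their arguments lie in $[0,\phi+\beta]$ or in
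$[\phi-\beta,0]$, hence within $\beta$ of $\phi$. The triangle inequality and
projection onto $e^{i\phi}$ give (b).

For (c), note that $S=U+V$ does not depend on $\phi$, and define $c$ by
$2\sin\beta\cdot c=m+S/\cos\beta$. Since
$e^{\pm i\beta}-1/\cos\beta=\pm ie^{\pm i\beta}\tan\beta$,
equation~(\ref{eq:rep}) gives
\[
 2\sin\beta\cdot(x(\phi)-c)=i\tan\beta\cdot\bigl(e^{i\beta}U-e^{-i\beta}V\bigr).
\]
Moreover,
\begin{align*}
 |S|^2-|e^{i\beta}U-e^{-i\beta}V|^2
 &=4\cos\beta\cdot\operatorname{Re}(e^{i\beta}U\bar V)\\
 &=4\cos\beta\int_{-\beta}^\phi\int_\phi^\beta a(u)a(v)\cos(\beta+u-v)\,dv\,du\ \ge\ 0,
\end{align*}
because $0\le v-u\le2\beta$. Finally, $m\ge0$ and $\operatorname{Re}S\ge0$ imply
$|S|/\cos\beta\le2|c|\sin\beta$. Together these give
\[
 |x(\phi)-c|\le\frac{|S|}{2\cos\beta}\le|c|\sin\beta .
\]
By~(\ref{eq:disk}) with $\varepsilon=\sin\beta$, the point $z=c\cos^2\beta$
satisfies (c).
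\end{proof}

To \emph{advance} a front for time $u$ means to replace $x(\phi)$ by
$x(\phi)+ue^{i\phi}$. Each point moves at unit speed, and the result is a front
with $a$ replaced by $a+u$. If the tracker meanwhile moves from $p$ to $p'$,
then by~(\ref{eq:arc}) the score changes by
\begin{equation}\label{eq:gain}
 s(\beta)u-\ip{p'-p}{e^{i\psi}}\ \ge\ (s(\beta)-\s)u .
\end{equation}

\begin{theorem}\label{thm:lower}
Let $\lam>1$, $0<\s<\s^*$ and $0<\eta<1$. Fix any deterministic strategy of
speed $\s$ in the plane, which may depend on $\lam$ and $Q(0)$.
\begin{enumerate}
\item[(a)] There is a legal play in which, for all $t\ge0$,
\[
 D(t)\ge(1-\eta)\sqrt{1-\lam^{-2}}\,\bigl(D(0)+(\s^*-\s)t\bigr).
\]
\item[(b)] For each $T\ge0$ there is a legal play with
$D(T)\ge(1-\eta)\bigl(D(0)+(\s^*-\s)T\bigr)/\s^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $0<\beta<\gamma$ with $s(\beta)-\s\ge(1-\eta)(\s^*-\s)$. Then choose
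$h>0$ with
\[
 (2+\s)h\le(\sin\gamma-\sin\beta)D(0)\cos\beta,\qquad 3h\le\eta D(0)\cos\gamma .
\]
Phase $k$ occupies the time interval $[kh,(k+1)h)$. It starts with a front $x_k$
of half-width $\beta$, with domain $I_k$ and score $W_k$, that is balanced
relative to $P(kh)$. The front $x_0$ is constantly equal to $Q(0)$, and its
heading is the direction of $Q(0)-P(0)$. It is balanced and has score $D(0)$.

Throughout phase $k$, report the point $z$ given by Lemma~\ref{lem:balanced}(c)
for $x_k$, and advance the front. The tracker's strategy determines its motion
during the phase. At the end, apply Lemma~\ref{lem:rebalance} to obtain
$x_{k+1}$. By~(\ref{eq:gain}), the score at every time $t$ is at least
$D(0)+(s(\beta)-\s)t$.

The report is valid for every point of the advancing front. Indeed, such a point
starts the phase at a distance $r\ge W_k\cos\beta\ge D(0)\cos\beta$ from the
tracker. During the phase it stays within $r\sin\beta+h$ of $z$, and at least
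$r-(1+\s)h$ away from the tracker. Our choice of $h$ gives
$r\sin\beta+h\le(r-(1+\s)h)\sin\gamma$, which is~(\ref{eq:error}).

Next we extract a single path. By construction,
\[
 x_{k+1}(\phi)=x_k(\phi')+he^{i\phi'},\qquad\text{where }\phi'=\pi_{I_k}(\phi).
\]
So every point of every front is the end of a unit-speed polygonal path from
$Q(0)$ that stays on the fronts. For each $n$, consider the sequences
$(\phi_k)\in\prod_kI_k$ with $\phi_k=\pi_{I_k}(\phi_{k+1})$ for all $k<n$. These
sets are nonempty, closed and nested, and the product is compact, so some
sequence lies in all of them. Let the target move in direction $\phi_k$ during
phase $k$. This play is legal, and during phase $k$,
\[
 D(t)\ge W_k\cos\beta-(1+\s)h\ge\bigl(D(0)+(s(\beta)-\s)t\bigr)\cos\beta-3h .
\]
Since $\cos\beta>\cos\gamma=\sqrt{1-\lam^{-2}}$, this proves (a).

For (b), the score of any front is at most $s(\beta)\max_\phi|x(\phi)-p|$. Hence
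some point of the front at time $T$ is at distance at least
$(D(0)+(s(\beta)-\s)T)/\s^*$ from $P(T)$. Let the target follow the path to this
point, and then stand still with exact reports.
\end{proof}

For $\s=1$, Theorems~\ref{thm:upper} and~\ref{thm:lower}(a)
prove~(\ref{eq:main}).

\subsection{Tracking without Knowing the Precision}

A tracker that is not told $\lam$ can start from an optimistic guess, and lower
the guess whenever the reports contradict it. If the guesses are perfect
squares, the total cost of the restarts is of lower order.

\begin{theorem}\label{thm:unknown}
There is a unit-speed strategy in the plane, depending on neither $\lam$ nor
$Q(0)$, such that for every $\lam\ge9$, every legal play and all $t\ge0$,
\[
 D(t)\le O(D(0))+\bigl(1+O(\lam^{-1/2})\bigr)\frac{t}{6\lam^2}.
\]
The implied constants are absolute.
\end{theorem}

\begin{proof}
Let $J=\lfloor\sqrt\lam\rfloor\ge3$. The observed distance $r(t)=|\qa(t)-P(t)|$
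satisfies $(1-1/\lam)D\le r\le(1+1/\lam)D$.

The tracker first finds an upper bound on $\lam$. It samples the reports at
multiples of $h_0=r(0)>0$, and walks to the latest sample. As long as
consecutive samples are at most $h_0$ apart, it always arrives in time, and
$D=O(D(0))$. If this lasts forever we are done. Otherwise, let $t_0$ be the
first time at which two consecutive samples are $h_0+\xi$ apart with $\xi>0$. We
still have $D=O(D(0))$ on $[0,t_0]$, and~(\ref{eq:error}) gives
$\xi\le(r(t_0-h_0)+r(t_0))/(\lam-1)$. From this the tracker computes an integer
$j\ge3$ with $j^2\ge\lam$, and starts an \emph{epoch} with index $j$.

In an epoch with index $j$ that starts at time $T$, the tracker runs
{\wedgeTrack} as though the precision were $j^2$. It starts from the report disk
for that precision, and uses the angle $\beta_j=\arcsin(1/(j^2-1))$. The initial
budget $R(T)$ is the larger of $r(T)(1+2j^{-2})/(1-j^{-4})$ and the previous
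budget, which we take to be $h_0$ for the first epoch. By
Lemma~\ref{lem:basic}, this bounds the initial potential. All phases of the
epoch have duration
\[
 h=R(T)(\sin\beta_j-j^{-2})/10\le R(T)/j^2 .
\]
Lemma~\ref{lem:phase} does not require the true target to lie in $K$. So
whenever Step~1 leaves $K$ nonempty, at a time $t$, its points are within the
current budget $R(t)$ of the tracker. They also lie in the report disk, and
hence
\begin{equation}\label{eq:observed}
 r(t)\le(1+j^{-2})R(t).
\end{equation}

The epoch ends at the first time $T'$ at which Step~1 makes $K$ empty. This can
happen only if $j>J$, since for $j^2\le\lam$ the target stays in $K$. The next
index is the largest integer $j'$ with $3\le j'<j$ and
\begin{equation}\label{eq:restart}
 r(T')\le\frac{j'^2+1}{j'^2-1}\bigl(r(T'-h)+2h\bigr).
\end{equation}
The value $J$ qualifies, because $D(T')\le D(T'-h)+2h$. So the indices strictly
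decrease and never fall below $J$.

By~(\ref{eq:observed}) and~(\ref{eq:restart}), a restart with new index $j'$
multiplies the budget by at most $1+O(j'^{-2})$. The product of these factors
over distinct $j'\ge J$ is $1+O(1/J)$. Between restarts the budget grows at a
rate of at most $s(\beta_J)-1=(1+O(1/J))/(6\lam^2)$. Since $R(t_0)=O(D(0))$, we
obtain $R(t)\le O(D(0))+(1+O(1/J))\,t/(6\lam^2)$. Finally,
applying~(\ref{eq:observed}) at the start of the current phase gives
$D(t)\le(1+O(J^{-2}))R(t)$.
\end{proof}

\section{Trackability with a Faster Tracker}\label{sec:speed}

The growth rates in Theorems~\ref{thm:upper} and~\ref{thm:lower} vanish at the
same speed. This determines the threshold for every value of the precision.

\begin{theorem}\label{thm:speed}
Let $\lam>1$. A tracker of speed $\s>0$ in the plane has a deterministic
strategy that keeps $D(t)$ bounded in every legal play if and only if
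\[
 \s\ge\lam\arcsin(1/\lam).
\]
For $1<\s<\pi/2$, one strategy works for all $\lam$ that satisfy this
inequality.
\end{theorem}

\begin{proof}
If $\s<\s^*$, Theorem~\ref{thm:lower}(a) gives a play with linear growth. If
$\s\ge\s^*$, the tracker limits its speed to $\s^*$ and uses
Theorem~\ref{thm:upper}. For the last claim, note that $\lam\arcsin(1/\lam)$
decreases from $\pi/2$ to $1$ on $(1,\infty)$. The tracker uses the strategy for
the value $\lam_0$ at which this function equals $\s$. A play that is legal for
some $\lam\ge\lam_0$ is also legal for $\lam_0$.
\end{proof}

For comparison, the bound of~\cite{KS} is exact for the greedy tracker. The
target can run directly away from it, and report the foot of the perpendicular
from $Q$ to the line of sight rotated by $\gamma$ about $P$. Then
$D'=1-\s\cos\gamma$, so the greedy tracker needs speed $1/\cos\gamma$. At
$\lam=2$ this is $2/\sqrt3\approx1.155$, while the optimum is
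$\pi/3\approx1.047$.

\section{Tracking under Absolute Error}\label{sec:absolute}

In this section both players have unit speed, and~(\ref{eq:error}) is replaced
by Rote's condition $|Q(t)-\qa(t)|\le1$. At distance $D$ this resembles relative
error with $\lam=D$, which suggests $D'\approx1/(6D^2)$. We prove that this
prediction is correct up to an additive constant.

\begin{theorem}\label{thm:absolute}
There is an absolute constant $C$ such that the following holds in the plane,
for equal speeds and absolute error $1$. The tracker can guarantee
\[
 D(t)\le\bigl(D(0)^3+t/2\bigr)^{1/3}+C\qquad\text{for all }t\ge0 .
\]
Against every deterministic tracker, even one that knows $Q(0)$, there is a
legal play with $D(t)\ge(D(0)^3+t/2)^{1/3}-C$ for all $t\ge0$.
\end{theorem}

\begin{proof}
Since $D$ is $2$-Lipschitz, it suffices to consider integer times $k$. Both
players use phases of duration $1$.

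\emph{Upper bound.} Define
\[
 y_0=|\qa(0)-P(0)|+2,\qquad\beta_k=\arcsin(1/y_k),\qquad y_{k+1}=y_k+s(\beta_k)-1 .
\]
Let $K_0=\qa(0)+B_1$ and $K_{k+1}=(K_k+B_1)\cap(\qa(k+1)+B_1)$, so that
$Q(k)\in K_k$. The tracker maintains $F_{\beta_k}(K_k,P(k))\le y_k+5$, which
holds for $k=0$.

If $|\qa(k)-P(k)|\le y_k+1$, it waits. Then $F_{\beta_k}(K_k+B_1,P(k+1))$ is at
most $y_k+1+\pi<y_{k+1}+5$. Otherwise it moves a unit distance in the wedge
direction of $K_k$ for the angle $\beta_k$. It stays farther than $y_k$ from
$\qa(k)$, so Lemma~\ref{lem:move} applies, and
\[
 F_{\beta_k}(K_k+B_1,P(k+1))\le y_k+5-1+s(\beta_k)=y_{k+1}+5 .
\]
In both cases Lemma~\ref{lem:basic}(a) and (c) complete the induction. Hence
$D(k)\le y_k+5$.

We have $1/(6y_k^2)\le y_{k+1}-y_k\le1/(6y_k^2)+O(y_k^{-4})$, and so
$\frac12\le y_{k+1}^3-y_k^3\le\frac12+O(y_k^{-2})$. The left inequality gives
$y_k^3\ge8+k/2$. The right one then gives $y_k^3\le y_0^3+k/2+O(k^{1/3})$. As
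$y_0\le D(0)+3$, the upper bound follows.

\emph{Lower bound.} At time $k$ we keep a balanced front with half-width
$\beta_k$ and score $W_k$ such that $\beta_k(W_k+1)\le1$. We start from the
constant front at $Q(0)$, with $W_0=D(0)$ and $\beta_0=1/(W_0+4)$. In phase $k$,
put
\[
 \beta_{k+1}=\frac1{4+\max_{j\le k}W_j}\le\beta_k .
\]
Trim the domain of the front symmetrically to half-width $\beta_{k+1}$, advance
it for time $1$, and apply Lemma~\ref{lem:rebalance}.

By Lemma~\ref{lem:balanced}(a), the advancing front has length at most
$2W_k\beta_k+2\beta_{k+1}\le2$. We report its midpoint by arc length, which is
within distance $1$ of all its points. By Lemma~\ref{lem:balanced}(b), these
points end the phase within $W_k+2$ of the tracker. Therefore
\[
 W_{k+1}\le(1+\beta_{k+1}^2)(W_k+2)\le W_k+3 .
\]
This gives $\beta_{k+1}(W_{k+1}+1)\le1$, so the construction continues. It also
shows that $\beta_k\le\frac74\beta_{k+1}\le2\sin\beta_{k+1}$ for all $k$.

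Before trimming, $G\le W_k$ on the whole domain, by Lemma~\ref{lem:balanced}(b).
So the trimmed front has score at least
$W_k(\sin\beta_k-\beta_k+\beta_{k+1})/\sin\beta_{k+1}$. The loss is at most
\[
 \frac{W_k}{\sin\beta_{k+1}}\int_{\beta_{k+1}}^{\beta_k}(1-\cos u)\,du
 \le\frac{W_k\beta_k^2}{2\sin\beta_{k+1}}\,(\beta_k-\beta_{k+1})
 \le\beta_k-\beta_{k+1}.
\]
By~(\ref{eq:gain}), advancing gains at least $\beta_{k+1}^2/6$. Hence
$X_k=W_k-\beta_k+5$ satisfies $X_{k+1}\ge X_k+\beta_{k+1}^2/6$. In particular
$X_k$ increases, so $1/\beta_{k+1}\le X_k$. It follows that
$X_{k+1}^3\ge X_k^3+1/2$, and thus $W_k\ge(D(0)^3+k/2)^{1/3}-5$. Select a path
on the fronts as in the proof of Theorem~\ref{thm:lower}. Along it,
$D(k)\ge W_k\cos\beta_k\ge W_k-1$.
\end{proof}

\section{Extension to $d$ dimensions}\label{sec:dimension}

Our lower bounds hold in every dimension $d\ge2$. The target stays in a plane
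through $P(0)$ and $Q(0)$ and plays against the tracker's orthogonal projection,
which is no farther from it than the tracker is.

The upper bound of Theorem~\ref{thm:upper} does not extend to all dimensions.
Under relative error, the greedy tracker guarantees $D'\le1-\s\cos\gamma$ in
every dimension~\cite[proofs of Theorems~1 and~3, and Section~5]{KS}. We show
that this rate, when positive, is optimal in the limit $d\to\infty$. The target
hides its offset from the report in directions that are chosen only after the
tracker has moved. This is the resisting oracle technique from lower bounds in
convex optimization~\cite{NY}.

\begin{theorem}\label{thm:dimension}
Let $\lam>1$, $\s>0$ and $0<\rho<1-\s\sqrt{1-\lam^{-2}}$. There is
$d_0=d_0(\lam,\s,\rho)$ such that for $d\ge d_0$, every deterministic strategy
of speed $\s$ in $\mathbb R^d$ that is not told $Q(0)$ admits a legal play with
$D(t)\ge\rho t$ for all $t\ge0$.
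\end{theorem}

\begin{proof}
Choose $0<\beta<\gamma$ and $v<1$ with $\mu=v-\s\cos\beta>\rho$. For a small
$\tau>0$, put
\[
 g=1+v\tau,\qquad\theta=\frac{1+\mu\tau}{g}<1,\qquad
 \kappa=\sqrt{1-\theta^2}\,\sin\beta,\qquad L_k=(g\theta)^k .
\]
Note that $g\theta=g-\s\tau\cos\beta$. Choose $n$ with
$g\theta^n\le(1-v)\tau$, and let $d_0=2n+1$. Phase $k$ starts at time $t_k$,
with $t_0=0$, and lasts $\tau L_k$. Thus $L_k=1+\mu t_k$.

We define the reports first. Throughout phase $k$ the report is a point $Y_k$,
and $Y_0$ is any point at distance $\cos\beta$ from $P(0)$. Let $u_k$ be the
unit vector along $Y_k-P(t_k)$, and let $Y_k'=Y_k+v\tau L_k\cos\beta\cdot u_k$.
Once $P(t_{k+1})$ is determined, choose a unit vector $f_k$ orthogonal to
$Y_k'-P(t_{k+1})$, to the $u_j$ with $k-n<j\le k$, and to the $f_j$ with
$k-n<j<k$. These are at most $2n$ vectors. Set $Y_{k+1}=Y_k'+g\kappa L_kf_k$.

We claim that $|Y_k-P(t_k)|\ge L_k\cos\beta$. Assume this for $k$. Then
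$|Y_k'-P(t_{k+1})|\ge L_k(g\cos\beta-\s\tau)$, which is positive for small
$\tau$. Hence
\begin{align*}
 \frac{|Y_{k+1}-P(t_{k+1})|^2}{L_k^2}
 &\ge(g\cos\beta-\s\tau)^2+g^2(1-\theta^2)\sin^2\beta\\
 &\ge(g-\s\tau\cos\beta)^2-g^2\theta^2\sin^2\beta\ =\ g^2\theta^2\cos^2\beta,
\end{align*}
which is the claim for $k+1$.

Now define the target's path by linear interpolation between the points
\[
 Q(t_k)=Y_k+o_k,\qquad o_k=\kappa L_k\sum_{j=0}^{n-1}\theta^jf_{k+j}.
\]
The vectors $u_k,f_k,\dots,f_{k+n-1}$ are orthonormal. So $o_k\perp u_k$ and
$|o_k|^2=L_k^2(1-\theta^{2n})\sin^2\beta$. The definitions give
\[
 Q(t_{k+1})-Q(t_k)=v\tau\,(L_k\cos\beta\cdot u_k+o_k)+\kappa g\theta^nL_kf_{k+n}.
\]
This vector has length at most $v\tau L_k+(1-v)\tau L_k$, so the target obeys
its speed limit. Also
$D(t_k)^2\ge L_k^2(1-\theta^{2n})\ge L_k^2(1-\tau)^2$. During phase $k$ we
therefore have
\[
 |Q(t)-Y_k|\le(\sin\beta+\tau)L_k,\qquad D(t)\ge(1-(2+\s)\tau)L_k,\qquad
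 \mu t\le(1+\mu\tau)L_k .
\]
Since $\sin\beta<1/\lam$ and $\mu>\rho$, a small enough $\tau$ makes the play
legal and gives $D(t)\ge\rho t$.
\end{proof}

In particular, the greedy speed $(1-\lam^{-2})^{-1/2}$ is the least speed that
suffices for bounded distance in all dimensions at once.

\section{Conclusion}\label{sec:conclusion}

In the plane, a tracker that remembers past reports loses ground at
asymptotically one third of the greedy rate, and no deterministic tracker does
better. The same potential gives the exact speed threshold
$\lam\arcsin(1/\lam)$, and the distance $(t/2)^{1/3}+O(1)$ under absolute error.

Several questions remain. For fixed $\lam$ and speeds below the threshold, our
bounds on the long-run rate still differ by the factor $\sqrt{1-\lam^{-2}}$. In
a fixed dimension $d\ge3$, we only place the speed threshold between
$\gamma/\sin\gamma$ and $1/\cos\gamma$. Our lower bounds do not address the
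expected distance of a randomized tracker. We have also not treated obstacles,
where the constant in the $\Theta(1/\lam)$ rate of~\cite{KS} for geodesic error
remains to be found.

\end{document}
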